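# Stochastic Dominance of Shrinkage Estimators for the Global Minimum Variance Portfolio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when shrinking the estimated weights of the global minimum variance (GMV) portfolio toward a target makes the out-of-sample variance stochastically smaller for every covariance matrix. For $n$ normal observations on $p$ assets with $p/n\to c\in(0,1)$, the answer depends on an explicit constant $c^*\approx0.081$. If $c<c^*$, no estimator that is consistent when the target is correct can stochastically dominate the sample portfolio. If $c>c^*$, the estimator of Frahm and Memmel does so for all large $n$. The optimal shrinkage estimator of Bodnar, Parolya and Schmid, with its intensity truncated at zero, does so for $c^*<c<1/2$ and fails for $c>1/2$. The dominance inequalities hold at every level, with no error term. We also give a weaker shrinkage that dominates for all $n>p\ge4$.

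## 1 Introduction

The GMV portfolio is the only efficient portfolio of Markowitz (1952) that can be formed without knowing the expected returns. It minimizes $\mathbf w'\Sigma\mathbf w$ subject to $\mathbf w'\mathbf 1=1$, where $\Sigma$ is the covariance matrix of $p$ asset returns. Its weights and variance are
$$\mathbf w_{GMV}=\frac{\Sigma^{-1}\mathbf 1}{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad \sigma^2_{GMV}=\frac1{\mathbf 1'\Sigma^{-1}\mathbf 1}.$$
Any other portfolio is judged by its relative loss $R(\mathbf w)=\mathbf w'\Sigma\mathbf w/\sigma^2_{GMV}-1$.

The traditional estimator substitutes the sample covariance matrix for $\Sigma$. Its relative loss $R_S$ tends to $c/(1-c)$ when $p/n\to c<1$. Frahm and Memmel (2010) reduced the expected loss by shrinking the weights toward a target. Bodnar, Parolya and Schmid (2018) found the intensity that minimizes the limiting loss and estimated it consistently. The problem is a regression with random regressors (Kempf and Memmel (2006)), for which related results are due to Stein (1960), Baranchik (1973) and Dicker (2013).

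These results concern the mean or the limit of the loss. In their simulations, Bodnar et al. (2018) use a stronger criterion: they rank estimators by the empirical distribution functions of the loss, in the spirit of first-order stochastic dominance. This raises the question whether
$$P\big(R(\hat{\mathbf w})\le t\big)\ge P(R_S\le t)\qquad\text{for all }t>0\text{ and all parameter values.}\tag{1.1}$$
If (1.1) holds, shrinkage benefits every investor whose loss increases with the out-of-sample variance. Limit theorems do not decide (1.1), because it involves both tails and arbitrarily poor targets.

For location problems, Hwang (1985) studied this property under the name universal domination. He showed that suitable positive-part James–Stein estimators have it under multivariate $t$ errors, but not under normal errors. Brown and Hwang (1989) proved that no estimator universally dominates the usual estimator of a normal mean with identity covariance. The sample GMV weights have a $t$ distribution, but Hwang's estimator uses the metric of the loss, which here is the unknown $\Sigma$. We know of no earlier result on (1.1).

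In this paper we determine for which $c$ the two shrinkage estimators above, with nonnegative intensities, satisfy (1.1). There are two sharp thresholds. The first, $c^*\approx0.081$, comes from the upper tail and limits all estimators. The second, $1/2$, comes from the lower tail and limits the optimal shrinkage intensity.

Section 2 states the results and Section 3 summarizes them. All proofs are in the appendix (Section 4).

## 2 Stochastic dominance for the GMV portfolio

We work under the following assumptions.

**(A1)** The return vectors $\mathbf y_1,\dots,\mathbf y_n$ are i.i.d. normal with arbitrary mean and positive definite covariance matrix $\Sigma$, and $n>p\ge2$. The target $\mathbf b$ is nonrandom and $\mathbf b'\mathbf 1=1$.

**(A2)** $p/n\to c\in(0,1)$ as $n\to\infty$. We write $\ell=c/(1-c)$.

Let $\mathbf S$ be the sample covariance matrix, and let $T=\mathbf b'\mathbf S\mathbf b\cdot\mathbf 1'\mathbf S^{-1}\mathbf 1-1$ be the in-sample relative loss of the target. A weight function $\psi$ defines the estimator
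$$\hat{\mathbf w}_\psi=\big(1-\psi(T)\big)\frac{\mathbf S^{-1}\mathbf 1}{\mathbf 1'\mathbf S^{-1}\mathbf 1}+\psi(T)\,\mathbf b,$$
whose relative loss we denote by $R_\psi$. We mainly consider
$$\psi_{a,\beta}(T)=\min\Big\{1,\frac a{T+\beta}\Big\},\qquad a>\beta\ge0.$$

The positive-part estimator $\hat{\mathbf w}_{FM}$ of Frahm and Memmel (2010) has $a=(p-3)/(n-p+2)$ and $\beta=0$. The bona fide estimator of Bodnar et al. (2018) can be written as $\psi(T)=a/(T+\beta)$ with
$$a=\frac{np}{(n-p)^2},\qquad\beta=\frac{p^2}{(n-p)^2}.\tag{2.1}$$
Let $\hat{\mathbf w}_{BPS}$ be its truncated version $\psi_{a,\beta}$. The truncation replaces a negative estimate of $R(\mathbf b)$ by zero and leaves the limiting loss unchanged.

**Proposition 2.1.** *There is exactly one $c^*\in(0,1)$ such that, for $c=c^*$ and $j=c(1+r)$, the equations*
$$j\Big(1+r+\frac2r-j\Big)=1,\qquad c\log\frac{r(r+2)}c=(1-c)\log(1-c)+2\log(1+j)\tag{2.2}$$
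*have a common solution $r>0$. It satisfies $0.0807<c^*<0.0812$.*

The threshold corresponds to about $12.3$ observations per asset.

### 2.1 Arbitrary estimators. Case $c<c^*$

A basic property of a shrinkage estimator is that its loss tends to zero when the target is the GMV portfolio (cf. Proposition 2.1 of Bodnar et al. (2018)). For $c<c^*$ this property excludes (1.1), whatever the form of the estimator.

**Theorem 2.1.** *Assume (A1)–(A2) and $c<c^*$. Let $\hat{\mathbf w}_n$ be any estimators with $\mathbf 1'\hat{\mathbf w}_n=1$. Suppose that $R(\hat{\mathbf w}_n)\to0$ in probability along some sequence of parameters with $\mathbf w_{GMV}=\mathbf b$. Then there are $t>\ell$, $\eta>0$ and a sequence of parameters with bounded $R(\mathbf b)$ along which*
$$P\big(R(\hat{\mathbf w}_n)>t\big)\ge e^{\eta n}P(R_S>t)\qquad\text{for all large }n.$$

A poor target can look correct in the sample. For small $c$, this is more likely than an equally large error of the traditional estimator.

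### 2.2 Shrinkage estimators. Case $c>c^*$

The main result shows that the constant in Theorem 2.1 is sharp.

**Theorem 2.2.** *Assume (A1)–(A2) and $c>c^*$. Let $\psi=\psi_{a_n,\beta_n}$ with $\beta_n\to\beta$ and $a_n\to\ell+\beta$, where $\beta\le\ell^2$ and $\beta<\ell$. Then there is an $n_0$ such that*
$$P(R_\psi\le t)>P(R_S\le t)\tag{2.3}$$
*for all $n\ge n_0$, all $t>0$, all $\Sigma$ and all $\mathbf b$.*

The same $n_0$ serves for all levels and all covariance matrices. No bound is placed on the spectrum of $\Sigma$ or on $R(\mathbf b)$.

### 2.3 Finite samples

**Theorem 2.3.** *Assume (A1).*

*(a) If $p\ge4$ and*
$$0<a\le\frac{4(p-3)^2}{(2n-p)(2n+7p-24)},$$
*then $\psi_{a,0}$ satisfies (2.3) for all $t>0$, all $\Sigma$ and all $\mathbf b$.*

*(b) Let $\psi$ be bounded and continuous, with $T\psi(T)\to a>0$ as $T\to\infty$. If $\hat{\mathbf w}_\psi$ satisfies (1.1), then $a\le2(p-3)/(n-p+2)$.*

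By part (a), the traditional estimator is stochastically dominated whenever $n>p\ge4$. This contrasts with the normal location problem of Brown and Hwang (1989).

### 2.4 Consequences for the bona fide estimators

If $R(\mathbf b)=0$, then $T\to\ell$ in probability. Hence $\hat{\mathbf w}_{FM}$ and $\hat{\mathbf w}_{BPS}$ satisfy the hypothesis of Theorem 2.1. Their limiting values of $\beta$ are $0$ and $\ell^2$, and $\ell^2<\ell$ means $c<1/2$. Finally, the constant $a$ in (2.1) exceeds the bound of Theorem 2.3(b) whenever $n\le2p$. We obtain the following.

**Corollary 2.1.** *Under (A1)–(A2), property (1.1) behaves as follows for all large $n$.*

| | $c<c^*$ | $c^*<c<1/2$ | $1/2<c<1$ |
|---|---|---|---|
| $\hat{\mathbf w}_{FM}$ | fails | holds | holds |
| $\hat{\mathbf w}_{BPS}$ | fails | holds | fails |

*It also holds for $\hat{\mathbf w}_{FM}$ at $c=1/2$. The failures occur without truncation as well.*

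## 3 Summary

For $c^*<c<1/2$, the truncated optimal shrinkage estimator attains the oracle loss of Bodnar et al. (2018) and improves every quantile of the out-of-sample variance. For $c>1/2$ it loses the second property, while the more cautious estimator of Frahm and Memmel keeps it. For $c<c^*$, no estimator has both properties.

The violations that we exhibit concern events of exponentially small probability, so they do not contradict the published simulations. We have not treated non-normal returns, the value $c=c^*$, the estimator $\hat{\mathbf w}_{BPS}$ at $c=1/2$ with $n>2p$, or its untruncated version for $c^*<c<1/2$.

## 4 Appendix

We write $d=p-1$, $k=n-p$, $r=R(\mathbf b)$ and $\phi=1-\psi$. The letter $C$ denotes positive constants that may change from line to line. Symbols introduced inside a proof are local to it.

**Lemma 4.1.** *There are a vector $\theta\in\mathbb R^d$ with $|\theta|^2=r$, a random vector $x=\theta+e$ and a variable $f$ independent of $e$, such that*
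$$R_S=|e|^2,\qquad R_\psi=|\phi x-\theta|^2,\qquad T=\frac N{Ef},\tag{4.1}$$
*where $E=1+|e|^2$ and*
$$N=(1+r)|x|^2-(x'\theta)^2=(1+r)E-(1-e'\theta)^2.$$
*The density of $e$ is $K_nE^{-n/2}$, with a normalizing constant $K_n$, and $f$ is a ratio $\chi^2_k/\chi^2_n$ of independent variables. Moreover, for $0\le q<1/\tau$,*
$$P(T\le\tau)\le\Big(\frac{1+q}{1-q\tau}\Big)^{k/2}\big(1+q(1+r)\big)^{-(n-1)/2}.\tag{4.2}$$

**Proof.** Scale the returns so that $\sigma_{GMV}=1$. Let the columns of $A$ form a basis of $\mathbf 1^\perp$ with $A'\Sigma A=I$, and write $\mathbf w_{GMV}=\mathbf b-A\theta$. Then $R(\mathbf b-Az)=|z-\theta|^2$.

The traditional estimator is $\mathbf b-Ax$, where $x$ is the least squares slope of $\mathbf b'\mathbf y_i$ on $A'\mathbf y_i$. The centered cross-product matrix $M$ of the regressors is $W_d(n-1,I)$, and $e\mid M\sim\mathcal N(0,M^{-1})$. The residual sum of squares $V\sim\chi^2_k$ is independent of $(e,M)$, and $T=x'Mx/V$.

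Multiplying the densities gives the stated law of $e$ and shows that $M\mid e\sim W_d(n,(I+ee')^{-1})$. Since $x'(I+ee')^{-1}x=N/E$, this proves (4.1).

Given $M$, the variable $x'Mx$ is noncentral $\chi^2_d$ with parameter $\theta'M\theta\sim r\chi^2_{n-1}$. Hence $\mathbb E\exp\{q(\tau V-x'Mx)/2\}$ equals the right side of (4.2), and Markov's inequality applies. ∎

The joint density of $(x,T)$ is therefore
$$\pi(x,T)=\frac{K_n}{\mathrm B(n/2,k/2)}\,T^{n/2-1}N^{k/2}(TE+N)^{-(n+k)/2}.\tag{4.3}$$
For $r>0$, let $s$ be the cosine of the angle between $e$ and $\theta$, and put
$$\rho=|x|,\qquad\mu=x'\theta/\rho,\qquad u=r-\mu^2,\qquad B=1+u.$$
Then $N=B\rho^2$ and $E=B+(\mu-\rho)^2$. The component $e_\perp$ of $e$ orthogonal to $\theta$ satisfies $|e_\perp|^2=(1-s^2)|e|^2=u\rho^2/r$.

The variables $|e|^2/E$, $s^2$ and $f/(1+f)$ are independent and beta distributed. By Stirling's formula, under (A2) the triple $(|e|^2,s,f)$ obeys a large deviation principle with speed $n/2$ and good rate function $-\Psi$, where
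$$\Psi=\Psi_0(|e|^2)+c\log(1-s^2)+\Psi_1(f),$$
$$\Psi_0(t)=c\log\frac tc-(1-c)\log(1-c)-\log(1+t),$$
$$\Psi_1(f)=(1-c)\log\frac f{1-c}-(2-c)\log\frac{1+f}{2-c}.$$
Both $\Psi_0$ and $\Psi_1$ are strictly unimodal, with maximum zero at $\ell$ and at $1-c$ respectively.

The exponent of (4.2) at $\tau=\ell$ is
$$U(r)=\min_{0\le q<1/\ell}\Big\{(1-c)\log\frac{1+q}{1-\ell q}-\log\big(1+q(1+r)\big)\Big\}.$$
For $r>0$ it is negative, and the minimizer solves $\ell q(1+q)=r/(1+r)$. Substituting $\ell q=c\gamma/(1+c\gamma)$ gives
$$\frac r{1+r}=\frac{c\gamma(1+\gamma)}{(1+c\gamma)^2},\qquad U(r)=\log D-c\log(1+\gamma),\qquad D=\frac{(1+c\gamma)^2}{1+r}.\tag{4.4}$$
Define
$$H(r)=\Psi_0(r)-U(r)=c\log\frac{r(1+\gamma)}c-(1-c)\log(1-c)-2\log(1+c\gamma).$$

**Lemma 4.2.** *Proposition 2.1 holds, and $\min_{r\ge\ell}H(r)$ has the sign of $c-c^*$.*

**Proof.** We have $H(\ell)=-U(\ell)>0$. Also $H(r)\to\infty$ as $r\to\infty$, locally uniformly in $c$, because $\gamma$ stays bounded. Thus $m(c)=\min_{r\ge\ell}H(r)/c$ is continuous.

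Differentiating at the minimizing $q$ gives
$$\partial_rH=\frac cr\Big(1-\frac\gamma{1+r}\Big),\qquad c\,\partial_cH-H=\log(1-c)+2\log(1+c\gamma)-c\gamma.$$
So (2.2) states that $\partial_rH=H=0$, with $\gamma=1+r$ and $j=c\gamma$.

Since $j<1+r$, the first equation in (2.2) implies $r>2j$. It follows that $r>\ell$, that $c<j/(1+2j)$, and that $1>j(1+r/2+2/r)\ge3j$. At every critical point, therefore,
$$c\,\partial_cH-H>3\log(1+j)-\log(1+2j)-j>0.$$
The last function is positive because it vanishes at $0$ and increases on $(0,1/2)$.

Hence, whenever $m(c)\le0$, the function $m$ is strictly smaller just to the left of $c$. This forces $m<0$ on $(0,c)$. Otherwise $m(c_1)\ge0$ for some $c_1<c$, and the negative minimum of $m$ on $[c_1,c]$ gives a contradiction. So $m$ has at most one zero, and it is negative before that zero and positive after it.

Every zero of $m$ gives a solution of (2.2). Conversely, for fixed $c$ the critical points of $H$ are the positive roots of the cubic
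$$c(1+r)^2(2+r)-r(1+c+cr)^2.$$
This cubic has a negative root, so there are at most two critical points. Now $H$ increases near $0$, is positive at $\ell$ and tends to infinity. A critical point with $H=0$ is therefore its minimum on $[\ell,\infty)$, and then $m(c)=0$.

For existence, fix $r$, let $j$ be the smaller root of the first equation in (2.2), and put $c=j/(1+r)$. Direct evaluation gives

| $r$ | $j$ | $c$ | $H$ |
|---|---|---|---|
| $2.20$ | $0.259787$ | $0.08118$ | $+0.00028$ |
| $2.21$ | $0.259362$ | $0.08080$ | $-0.00028$ |

Since $c$ is monotone in $r$ on this interval, the intermediate value theorem completes the proof. ∎

**Proof of Theorem 2.1.** By Lemma 4.2 there are $\ell<t<r$ with $U(r)>\Psi_0(t)$. Take $\gamma$ and $D$ from (4.4).

Under the parameters in the hypothesis, choose $A$ as in Lemma 4.1. After subtracting the true means and dividing by $\sigma_{GMV}$, the returns $(\mathbf b'\mathbf y_i,A'\mathbf y_i)$ are the rows of a standard normal matrix $(Y,X)$. Moreover, $\hat{\mathbf w}_n=\mathbf b-A\hat x$ with $|\hat x|\to0$ in probability.

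We mix over alternatives of the type used by Kiefer and Schwartz (1965). Under $P_v$ the mean is unchanged and the rows have precision matrix
$$\Omega_v=\begin{pmatrix}1+c\gamma&-\sqrt\gamma\,v'\\-\sqrt\gamma\,v&I+vv'\end{pmatrix}.$$
Let $v$ be uniform on the shell $\big||v|^2-\ell(1+\gamma)\big|\le\delta_n$, where $\delta_n\to0$ slowly. Uniformly on this shell,
$$\det\Omega_v\to\frac D{1-c},\qquad1+R(\mathbf b)=\frac{(1+c\gamma)(1+|v|^2)}{\det\Omega_v}\to1+r,$$
and the eigenvalues of $\Omega_v$ stay in a compact subset of $(0,\infty)$. So there is a $\delta>0$ such that, for large $n$, $|\hat x|\le\delta$ implies $R(\hat{\mathbf w}_n)>t$ under every $P_v$.

With $\bar x=(X'X)^{-1}X'Y$, the likelihood ratio of $P_v$ is
$$(\det\Omega_v)^{n/2}\exp\Big\{\frac\gamma2\big(|X\bar x|^2-c|Y|^2\big)-\frac12\big|X(v-\sqrt\gamma\,\bar x)\big|^2\Big\}.$$
Three facts hold under the null.

- We have $|X\bar x|^2-c|Y|^2=o_P(n)$.
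- A vector drawn from $\mathcal N(\sqrt\gamma\,\bar x,(X'X)^{-1})$ has the unconditional law of $\sqrt{1+\gamma}\,\bar x$. It therefore lies in the shell with probability tending to one.
- Bartlett's decomposition gives $\log\det(X'X/n)=-n\{c+(1-c)\log(1-c)\}+o_P(n)$.

The volume of the shell is at most $\{2\pi\ell(1+\gamma)/d\}^{d/2}e^{d/2+o(n)}$. Integrating over $v$, we find that $2/n$ times the logarithm of the averaged likelihood ratio is at least
$$\log\frac D{1-c}+(1-c)\log(1-c)-c\log\frac{\ell(1+\gamma)}c+o_P(1)=U(r)+o_P(1).$$
The event $|\hat x|\le\delta$ has null probability tending to one. Hence some $v$ in the shell has $P_v(R(\hat{\mathbf w}_n)>t)\ge e^{nU(r)/2+o(n)}$, whereas $P(R_S>t)=e^{n\Psi_0(t)/2+o(n)}$. ∎

The next lemma is the main step toward Theorem 2.2. It shows that choosing the target outright is the only obstacle in the upper tail.

**Lemma 4.3.** *Let $c>c^*$, $0\le\beta\le\ell^2$, $\psi=\psi_{\ell+\beta,\beta}$ and $r>0$. At every point $(e,f)$ where $L=|\phi x-\theta|^2\ge\ell$, we have $\Psi<\Psi_0(L)$.*

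**Proof.** *Step 1: reductions.* If $L\le|e|^2$ or $L=\ell$, then $\Psi\le\Psi_0(|e|^2)\le\Psi_0(L)$. Equality would require $|e|^2=L$, $s=0$ and $f=1-c$. Then $L=\phi^2L+\psi^2r$, so $\psi=2L/(L+r)$. But (4.1) gives $T\ge(r+c)/(1-c)$, whence $\psi\le\ell/(\ell+r)\le L/(L+r)$. This is a contradiction.

Now let $L>\max(\ell,|e|^2)$. The loss is convex in $\psi$, so raising $\psi$ raises $L$ and lowers $\Psi_0(L)$. We may therefore assume $\beta=\ell^2$. Convexity also gives $r\ge L$.

If $\psi=1$, then $L=r$ and $T\le\ell$. Apply the large deviation lower bound to $\{T<\tau\}$, use (4.2) and let $\tau\downarrow\ell$. This gives $\Psi\le U(r)$, and $U(r)<\Psi_0(r)$ by Lemma 4.2.

*Step 2: a worst point exists.* Let $r$ vary too, and use the free coordinates $u>0$, $g=\mu-\rho\in\mathbb R$, $\rho>0$ and $\psi\in(0,1]$. With $h=g+\psi\rho$,
$$E=B+g^2,\quad L=u+h^2,\quad r=u+\mu^2,\quad T=\frac{c(1-c\psi)}{(1-c)^2\psi},\quad f=\frac{B\rho^2}{ET},$$
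$$\Delta:=\Psi-\Psi_0(L)=c\log\frac{u\rho^2}{rL}+\log\frac{1+L}E+\Psi_1(f).$$
Suppose that the lemma fails at a point with $\psi=\psi_1$, and let
$$\mathcal K=\{\Delta\ge0,\ L\ge\ell,\ \psi_1\le\psi\le1\}.$$
By Step 1, on $\mathcal K$ we have $\psi<1$ and $r\ge L>\max(\ell,|e|^2)$.

We claim that $\mathcal K$ is compact. We have $(1+L)/E\le2+2Tf$ and $\Psi_1(f)\le C-\log(1+f)$, so $\Delta\ge0$ gives $L\le C|e_\perp|^2$. Hence $(1+L)/E\le C$ and $\Psi_1(f)\ge-C$, and $f$ stays in a compact subset of $(0,\infty)$. Next, $r|e_\perp|^2=u\rho^2\le TEf\le CL$, so $r$ is bounded. So are $L$, $E$, $u$ and $g$. Finally, $\rho^2=TEf/B$ and $u=r|e_\perp|^2/\rho^2$ are bounded away from $0$ and $\infty$.

Take a maximizer of $\Delta$ on $\mathcal K$. It is stationary in $(u,g,\rho)$ and satisfies $\partial_\psi\Delta\le0$.

*Step 3: the stationarity equations.* Put
$$\kappa=-f\Psi_1'(f)<1,\qquad\omega=\frac{1-\kappa}E,\qquad\alpha=\frac1{1+L}-\frac cL>0,\qquad\lambda=\frac{h^2-g^2}E>0.$$
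Then $f=(1-c+\kappa)/(1-\kappa)$ and $\mu>h>|g|$. Stationarity in $u$, $g$ and $\rho$ reads
$$\frac cu-\frac\kappa B=\frac cr+\omega-\alpha,\qquad\alpha h=\frac{c\mu}r+\omega g,\qquad c-\kappa=\frac{c\mu\rho}r-\alpha h\psi\rho.\tag{4.5}$$
Multiply these equations by $u$, $g$ and $1$ and add them. The result is
$$\omega=\frac1{1+L}+\frac{\kappa u}B,\qquad\text{that is,}\qquad\kappa\Big(1+\frac{uE}B\Big)=\frac\lambda{1+\lambda}.\tag{4.6}$$
In particular $\kappa>0$. Substituting $\omega$ in the first two equations of (4.5) gives
$$\kappa=c\,\frac{h^2\mu^2-u^2}{urL},\qquad\frac{\psi\rho}{1+L}=\frac{c\mu}r+\frac{ch}L+\frac{\kappa ug}B.\tag{4.7}$$
Eliminating $c/r$ from (4.5) instead gives
$$\frac{c\mu}u-\frac{\kappa\mu}B=\rho(\omega-\phi\alpha),\qquad c-\kappa=\rho(\phi\alpha h-\omega g).$$
Together with $\omega B=1-\kappa-\omega g^2$, these yield
$$\frac{c\mu}{u\rho}=1-c-\phi\alpha(B+gh).$$
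Here $B+gh>0$. Indeed, if $g<0$, then $\omega|g|\rho<c-\kappa<\omega E$, so $B+gh=E-\psi|g|\rho>0$. We conclude that
$$u\ge\ell\mu/\rho.\tag{4.8}$$

*Step 4: the case $g\ge0$.* Write $2h=(h+g)+\psi\rho$, and use (4.6), (4.7) and the identity $\mu L-hr=\phi\rho(u-h\mu)$. This gives
$$2\alpha h\psi\rho-\kappa=\kappa u\Big(1+\frac{gh}B-\frac{\psi\phi\rho^2}{h\mu+u}\Big).$$
We have $h\mu\ge\psi\rho^2$, and $u\ge\ell$ by (4.8). So the right side exceeds $\kappa\ell\psi\ge\kappa c\psi/(1-c\psi)$. Hence
$$\psi\,\partial_\psi\Delta=2\alpha h\psi\rho-\frac\kappa{1-c\psi}>0,$$
which is a contradiction.

*Step 5: the case $g<0$.* Put $\sigma=-g/\rho$ and $v=(h+g)/\rho=\psi-2\sigma\in(0,1)$. By (4.8), $B\ge(1-c\sigma)/(1-c)$. By (4.6) and $E\ge B$, we have $\kappa B\le\lambda/(1+\lambda)$. Therefore
$$\frac f{1-c}\le\frac{1+2\lambda}{1-c\sigma},$$
and consequently
$$\lambda=\frac{f\psi Tv}B\le cv(1+2\lambda)\frac{1-cv-2c\sigma}{(1-c\sigma)^2}\le cv(1-cv)(1+2\lambda).$$
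Since $4(1-y)\le5(1-2y+2y^2)$ for all real $y$, it follows that $\lambda\le5cv/4$.

By the Cauchy–Schwarz inequality, $rL\ge u(h+\mu)^2=u\rho^2(1+v)^2$. Thus
$$\Delta\le\lambda-2c\log(1+v)\le cv\big(\tfrac54-2\log2\big)<0,$$
which is again a contradiction. ∎

For large $r$ the two losses are close in distribution, and a finer comparison is needed. Write $|e|=\tan\vartheta$ and $\varepsilon=(1+r)^{-1/2}$. The angle $\vartheta$ is independent of $(s,f)$ and has density proportional to $\sin^{d-1}\vartheta\cos^k\vartheta$. By (4.1),
$$T=\frac{1-\zeta^2}{\varepsilon^2f},\qquad\text{where }\zeta=s\sqrt{1-\varepsilon^2}\sin\vartheta-\varepsilon\cos\vartheta.$$

**Lemma 4.4.** *Let $Z=\psi(T)\cos\vartheta/\varepsilon$ and*
$$G=|\phi|^{k+1}\Big(1+\frac{2\zeta Z+Z^2}{1+f}\Big)^{-(n+k)/2}.$$
*For Borel sets $\mathcal A$ and $\mathcal T$ with $\phi\ne0$ on $\mathcal T$,*
$$P(R_\psi\in\mathcal A,\ T\in\mathcal T)=\mathbb E[G;\ R_S\in\mathcal A,\ T\in\mathcal T].$$

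**Proof.** The density of $(\phi x,T)$ at the point $(x,T)$ is $|\phi|^{-d}\pi(x/\phi,T)$. By (4.3), its ratio to $\pi(x,T)$ is
$$|\phi|^{k+1}\Big(\frac{TE_\phi+N}{TE+N}\Big)^{-(n+k)/2},\qquad E_\phi=\phi^2+|e+\psi\theta|^2=E(1+2\zeta Z+Z^2).$$
This equals $G$, because $N=TEf$. ∎

**Lemma 4.5.** *Assume (A1)–(A2), $a_n\to a\in(0,2\ell)$ and $\beta_n\to\beta$. There is an $r_1$ such that, for all large $n$, $\psi_{a_n,\beta_n}$ satisfies (2.3) whenever $r\ge r_1$ and $0<t<r$.*

**Proof.** Put $\Lambda(\vartheta)=\mathbb E[G\,1\{\psi\le1/2\}\mid\vartheta]$. We show that $\Lambda-1$ changes sign once, up to a negligible error.

*Step 1: the main part.* Let $\mathcal M=\{|s|\le1/2,\ (1-c)/2\le f\le1\}$. For small $\varepsilon$ we have on $\mathcal M$
$$\psi=\frac{a_n\varepsilon^2f}{1-\zeta^2+\beta_n\varepsilon^2f},\qquad Z=\frac{a_n\varepsilon f\cos\vartheta}{1-\zeta^2+\beta_n\varepsilon^2f}.\tag{4.9}$$
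These formulas extend $G$ smoothly to $|\varepsilon|\le\varepsilon_0$ and $\vartheta\in[0,\pi/2]$. The extension equals $1$ at $\varepsilon=0$ and is invariant under $(\varepsilon,s)\mapsto(-\varepsilon,-s)$. Hence
$$\mathbb E[G\mid\vartheta,\mathcal M]=\exp\{n\varepsilon^2\Gamma_n(\vartheta,\varepsilon)/2\}$$
with a smooth function $\Gamma_n$.

This expectation is a Laplace integral over $\mathcal M$. Its phase converges, with all derivatives, to
$$\Phi=c\log(1-s^2)+\Psi_1(f)+2(1-c)\log\phi-(2-c)\log\Big(1+\frac{2\zeta Z+Z^2}{1+f}\Big).$$
For small $\varepsilon_0$, $\Phi$ has a unique maximum in $(s,f)$, which is nondegenerate and close to $(0,1-c)$. By the Morse lemma with parameters, the Laplace prefactor is bounded below and has bounded derivatives in $(\vartheta,\varepsilon)$. Therefore $\varepsilon^2\Gamma_n\to\max_{\mathcal M}\Phi$ uniformly with all derivatives. By Taylor's formula, $\Gamma_n$ converges in $C^1$ to $\Gamma=\varepsilon^{-2}\max_{\mathcal M}\Phi$.

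Put $m=a(1-c)$. To second order in $(s,f-1+c,\varepsilon)$, the function $\Phi-\Psi_1(f)$ equals
$$-cs^2-2m\varepsilon s\sin\vartheta\cos\vartheta+\varepsilon^2\{(2m-m^2)\cos^2\vartheta-2m(1-c)\}.$$
Maximizing gives
$$\Gamma(\vartheta,0)=m\,(c-\sin^2\vartheta)\Big(2-\frac a\ell\cos^2\vartheta\Big).$$
Since $a<2\ell$, this function has a single zero, which is simple.

So, for small $\varepsilon$ and large $n$, $\Gamma_n(\cdot,\varepsilon)$ has a single zero $\vartheta_n$, close to $\arcsin\sqrt c$. It has the sign of $\vartheta_n-\vartheta$, and $|\Gamma_n|\ge|\vartheta_n-\vartheta|/C$. Hence $\mathbb E[G\mid\vartheta,\mathcal M]-1$ has that sign too, and its absolute value is at least $2\varepsilon^2|\vartheta_n-\vartheta|$.

*Step 2: the remainder.* Put $W=(1+f)/(1-s^2)$. Beta integrals give $\mathbb EW^4\le C$ and $\mathbb EW^{cn/4}\le C^n$. Since $P(\mathcal M^c)$ is exponentially small, $\mathbb E[W^2;\mathcal M^c]\le e^{-3\eta n}$ for some $\eta>0$.

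Suppose that $|\varepsilon|W\le\delta$ with $\delta$ small. Then $1-\zeta^2\ge(1-s^2)/2$, and (4.9) applies. The functions $\psi$, $Z$ and $n^{-1}\log G$ are $O(\delta)$, and their first and second derivatives in $\varepsilon$ are $O(W)$ and $O(W^2)$. Thus
$$|G(\varepsilon)+G(-\varepsilon)-2|\le C\varepsilon^2n^2W^2e^{C\delta n}.$$
Fix $\delta$ with $C\delta\le\eta$. By symmetry in $s$, this part of $\mathcal M^c$ contributes at most $C\varepsilon^2n^2e^{-2\eta n}$ in absolute value to $\Lambda-1$.

For the other part we need a crude bound on $G$ when $\psi\le1/2$. The identity $\phi\cdot(1,e)=(\phi,e+\psi\theta)-(0,\psi x)$ and the bound $\psi^2|x|^2\le\psi^2TEf\le a_nEf$ give $E\le8E_\phi+8a_nEf$. Hence $G\le C^n$, and the set $\{\varepsilon W>\delta\}$ contributes at most $C^n(\varepsilon/\delta)^{cn/4}$.

After decreasing $\varepsilon_0$, we have for large $n$, all $\varepsilon\le\varepsilon_0$ and all $\vartheta$
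$$\operatorname{sign}(\vartheta_n-\vartheta)\,\big(\Lambda(\vartheta)-1\big)\ge\varepsilon^2\big(|\vartheta_n-\vartheta|-e^{-\eta n}\big).\tag{4.10}$$

*Step 3: integration.* Put $\vartheta_t=\arctan\sqrt t$. Let $\mathcal J$ be the event $\{\vartheta\le\vartheta_t\}$ if $\vartheta_t\le\vartheta_n$, and $\{\vartheta>\vartheta_t\}$ otherwise. Near $\vartheta_n$, the log-density of $\vartheta$ has derivative $O(n)$. Hence $\mathbb E[\,|\vartheta_n-\vartheta|\mid\mathcal J]\ge1/(Cn)$.

If $\vartheta_t\le\vartheta_n$, then (4.10) and Lemma 4.4 give (2.3) at once. Otherwise they give
$$P(R_S>t)-P(R_\psi>t)\ge\frac{\varepsilon^2}{Cn}P(R_S>r)-P(T\le2a_n).$$
The first term is at least $C^{-n}\varepsilon^{k+3}$. By (4.2), the second is at most $C^n\varepsilon^{n-1}$. The exponents differ by $p-4\sim cn$, so the difference is positive if $\varepsilon_0$ is small enough. ∎

**Proof of Theorem 2.2.** If $t\ge r$, convexity shows that $R_S\le t$ implies $R_\psi\le t$. The event $\{R_S>t,\ \psi=1\}$ has positive probability, so (2.3) holds.

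Suppose that (2.3) fails for infinitely many $n$. By Lemma 4.5, along a subsequence it fails at points $0<t_n<r_n\le r_1$ with $(t_n,r_n)\to(t,r)$. Below, $\psi$ and $L$ refer to the limiting parameters. The loss is jointly continuous in $(|e|,s,f,r,a,\beta)$, so the large deviation bounds pass to this limit.

*Case $t\ge\ell$.* We have $P(R_\psi>t_n)\ge P(R_S>t_n)=e^{n\Psi_0(t)/2+o(n)}$. The large deviation upper bound yields a point with $L\ge t$ and $\Psi\ge\Psi_0(t)\ge\Psi_0(L)$. This contradicts Lemma 4.3.

*Case $t<\ell$ and $r>0$.* Fix $f=1-c$, and let $x$ move along the ray through $\theta+w$, where $w\perp\theta$ and $|w|^2=t$. The ray meets the ball $|x-\theta|^2\le t$ for $\rho\in[\rho_-,\rho_0]$, where $\rho_0=\sqrt{r+t}$ and $\rho_-=(r-t)/\rho_0$. On the ray,
$$E=1+t+(\rho-\rho_0)(\rho-\rho_-).$$
Put $J(\rho)=2c\log\rho-\log E$. Then $J'(\rho_0)=2\{c-t/(1+t)\}/\rho_0>0$.

Let $\rho_1=\inf\{\rho\ge\rho_0:\phi\rho>\rho_-\}$. It is finite, because $T\to B/(1-c)>\ell$ as $\rho\to\infty$. If $\rho_1>\rho_0$, then $\phi\rho_1=\rho_-$, so $z=\rho_0/\rho_1$ lies in $[\phi,1)$. Using $\psi T\le\ell+\beta\phi\le\ell(1+z)$, we get at $\rho_1$
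$$\frac{1+t}E=1-\frac{(1-c)\psi T}B(1-z)\ge1-c(1-z^2)>z^{2c}.$$
That is, $J(\rho_1)>J(\rho_0)$.

Let $t>0$. Whether or not $\rho_1=\rho_0$, some $\rho$ slightly larger than $\rho_1$ has $\rho_-<\phi\rho<\rho_0$ and $J(\rho)>J(\rho_0)$. At that point $L<t$ and
$$\Psi=\Psi_0(t)+J(\rho)-J(\rho_0)>\Psi_0(t).$$
So $P(R_\psi\le t_n)$ is exponentially larger than $P(R_S\le t_n)$, a contradiction.

Let $t=0$. Then $\rho_1>\rho_0$, and at $\rho_1$ we have $\phi x=\theta$ and $\phi^{-2c}/E>1$. Away from the origin, $y=\phi x$ has density
$$\int\phi^{-d}\pi(y/\phi,T)\,dT.\tag{4.11}$$
Locally uniformly, $(2/n)\log\{\pi(x,T)/K_n\}\to\Psi_1(f)-\log E$. Restricting $T$ to a neighborhood of its value at $\rho_1$ shows that (4.11) exceeds $K_n$ near $\theta$ for large $n$. The density of $x$ never exceeds $K_n$, so we again have a contradiction.

*Case $r=0$.* On the ball $|y-\theta|^2\le t_n$ we have $|y|\le2\sqrt{r_n}\to0$. Restrict (4.11) to those $T$ with $|y|\le\phi\le2|y|$. They form an interval near $\ell$ of length at least $a_n|y|$, on which $1/2\le|y/\phi|\le1$. By (4.3), the density is at least $K_nC^{-n}|y|^{1-d}>K_n$, a contradiction. ∎

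**Proof of Theorem 2.3.** (a) The case $t\ge r$ follows by convexity as above, so let $t<r$. We compare the two probabilities along rays, using polar coordinates as in Hwang and Casella (1982).

Fix the direction of $x$, which fixes $\mu$ and $B$. Put
$$\xi=\rho/\sqrt B,\qquad\nu=\mu/\sqrt B,\qquad g^2=\{1+(\xi-\nu)^2\}f.$$
Then $T=B\xi^2/g^2$, and the conditional density of $(\xi,g)$ is proportional to
$$\xi^{d-1}g^{k-1}\{1+(\xi-\nu)^2+g^2\}^{-(n+k)/2}.$$
Only rays that meet the open ball $|x-\theta|^2<t$ contribute. They meet it where $|\xi-\nu|<h$, for some $0<h<\nu$.

For $y>0$ and $q\ge0$, let $\xi(y,q)$ be the positive solution of $\xi-qg^2/\xi=y$, and put $z=\xi-y$. Given $g$, consider the event
$$\xi(\nu-h,q)\le\xi\le\xi(\nu+h,q).$$
For $q=0$ it is $\{R_S\le t\}$, and for $q=a/B\le a$ it is $\{R_\psi\le t\}$.

Since $\partial_q\xi=g^2/(\xi+z)$, the derivative of its probability in $q$ is a positive multiple of $I(h)-I(-h)$. Here, for $|v|\le h$,
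$$I(v)=\frac{\xi^{d-1}}{\xi+z}\,Q^{-(n+k)/2},\qquad Q=1+h^2-v^2+(v+z)^2+g^2,$$
with $\xi$ and $z$ evaluated at $y=\nu+v$. From $\partial_y\xi=\xi/(\xi+z)$ we obtain
$$(\xi+z)\,\frac{I'(v)}{I(v)}=d-1-\frac{\xi-z}{\xi+z}-(2n-p)\frac{z(\xi-v)}Q.$$

Put $\omega=(p-3)/(2n-p)$. The hypothesis gives $q\le4\omega^2/(1+8\omega)$, that is, $q\le4\omega(\omega-2q)$. Since $z^2\le z\xi=qg^2$,
$$z(\xi-v)\le2qg^2+\sqrt q\,g\,|v+z|\le\omega\{g^2+(v+z)^2\}<\omega Q.$$
As $d-2=p-3$, it follows that $I'>0$. So the probability increases strictly with $q$, which proves (2.3).

(b) Fix $n$ and $p$, and let $r\ge1$. The base of the second factor of $G$ is at least $1-\zeta^2$, so $G$ is bounded near $\vartheta=0$. By Lemma 4.4,
$$\lim_{t\downarrow0}\frac{P(R_\psi\le t)}{P(R_S\le t)}=\mathbb EG_0,\qquad G_0=|\phi|^{k+1}\Big(1+\frac{(1+r)\psi^2-2\psi}{1+f}\Big)^{-(n+k)/2},$$
where $\psi=\psi(r/f)$. We have $|G_0-1|\le Cf/r$, together with
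$$\mathbb Ef=\frac k{n-2},\qquad\mathbb E\frac f{1+f}=\frac k{n+k}.$$
Dominated convergence gives
$$\lim_{r\to\infty}r(\mathbb EG_0-1)=\mathbb E\Big[\frac{n+k}2\cdot\frac{2af-a^2f^2}{1+f}-(k+1)af\Big]=\frac{ak}{n-2}\Big(p-3-\frac{a(k+2)}2\Big).$$
Property (1.1) requires this limit to be nonnegative, which is the stated bound. ∎
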